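# Landmarks Are Universal for Localized Data Shapley

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact data Shapley values for nearest neighbor models take quadratic time to compute directly when the test set is as large as the training set. For threshold-based KNN, landmarks are known to avoid this cost on well-clustered data. We show that landmarks exploit every kind of metric structure that an algorithm can exploit, up to a factor of three in the radius. Consider $N$ points in an arbitrary metric space, and let $C$ be the cost of the best algorithm for this particular dataset at radius $3\tau$, counting distance evaluations and neighbor pairs. We give a parameter-free landmark algorithm that computes the exact values at radius $\tau$ with $\tilde O(N^{4/3}C^{1/3})$ distance evaluations. No algorithm can improve this bound beyond logarithmic factors. With any factor below three, no algorithm can guarantee even a polynomial saving. With a factor of $O(\rho^{-1}\log\log N)$, we obtain total running time $\tilde O(N^{4/3+\rho}C^{1/3})$.

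## 1 Introduction

Data valuation asks how much each training example contributes to a model. The answer is used to pay contributors, to choose new data and to find harmful examples. The Shapley value [2] gives an axiomatic answer [3], but its definition involves every subset of the training set.

For $K$-nearest neighbor (KNN) models, Jia et al. [4] reduced the computation to one sort per test point. Zhang et al. [1] observed that this still leaves a bottleneck. Stable values need about as many test points as training points, and the total cost is then quadratic. They studied threshold-based KNN, which ignores points beyond a radius $\tau$, and pruned distant pairs using distances to a few landmarks. Their speedup guarantee requires a $k$-center clustering of radius at least $\tau$ that is 3-perturbation resilient. They note that this condition is hard to verify.

Clusters are only one kind of useful structure. A dataset may instead have low intrinsic dimension, resemble a tree, or suit an index that has not yet been designed. This suggests a more basic question: *on which datasets can exact valuation be localized at all, and can one algorithm succeed on all of them?*

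We answer this question for algorithms that, like those of [1], access the points through distance evaluations and work in every metric. Our benchmark $C_T$ is the number of evaluations made at radius $T$ by the best algorithm for the dataset at hand, plus the number of neighbor pairs. That algorithm may be adaptive, may err with constant probability, and may be designed with full knowledge of the dataset. For $N$ points in total, we prove the following.

- **Universality.** A single landmark algorithm returns the exact values at radius $\tau$ using $\tilde O(N^{4/3}C_{3\tau}^{1/3})$ evaluations (Theorem 6). Thus $C_{3\tau}\le N^{2-\delta}$, for whatever reason, implies a cost of $\tilde O(N^{2-\delta/3})$.
- **The factor three is optimal.** For every $T<3\tau$, every algorithm needs $\tilde\Omega(N^2)$ evaluations on some dataset with $C_T=\tilde O(N^{3/2})$ (Theorem 9).
- **The exponents are optimal.** However large $T$ is, $\Omega(N^{4/3}C_T^{1/3})$ evaluations are necessary, over the whole range from linear to quadratic $C_T$ (Theorem 10).
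- **Running time.** With $T=O(\rho^{-1}\log\log N)\,\tau$, the total time is $\tilde O(N^{4/3+\rho}C_T^{1/3})$ (Theorem 7).

The closest earlier statement is due to Hetland [5], who showed that landmark pruning is optimal for a single query when all distances within the database are known for free. In our setting, obtaining those distances is the whole problem. A competing algorithm may know only a sparse set of distances and combine them along long paths, so that one evaluation excludes many pairs. We show that such reasoning forces the existence of good landmarks.

Section 2 fixes notation and Section 3 defines the benchmark. Section 4 treats landmark selection, Section 5 gives the main results, and Section 6 gives the lower bounds. Section 7 concludes. Proofs and further related work are in the appendices.

## 2 Preliminaries

### 2.1 Shapley Value

For a set $D$ of $n$ players and a utility $v:2^D\to\mathbb R$, the Shapley value of $z\in D$ is
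$$\frac1n\sum_{S\subseteq D\setminus\{z\}}\binom{n-1}{|S|}^{-1}\big[v(S\cup\{z\})-v(S)\big].$$

### 2.2 Threshold-Based KNN Shapley Value

Let $D$ consist of $n\ge1$ training points and $D_{\rm test}$ of $m\ge1$ test points. Their disjoint union $X$ has $N=n+m$ points and carries a metric $\mathsf d$. Each point $p$ has a label $y_p$ from a set with at least two elements. The regime of interest is $m=\Theta(n)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log N$.

A *neighbor* of a test point $q$ is a training point within distance $\tau>0$ of $q$. Fix a positive weight function $w$, such as a constant or a Gaussian kernel. The utility of $S\subseteq D$ for $q$ is the sum of $w(\mathsf d(q,z))\mathbb 1(y_z=y_q)$ over the $K$ nearest neighbors of $q$ in $S$, or over all of them if there are fewer. Ties are broken by index. We write $s(z\mid q)$ for the resulting Shapley value. The goal is to compute $s(z)=\frac1m\sum_q s(z\mid q)$ for every $z\in D$.

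**Theorem 1** (Jia et al. [4]; Zhang et al. [1]). *Let $z_1,\dots,z_r$ be the neighbors of $q$ in order of distance. Put $a_i=w(\mathsf d(q,z_i))\mathbb 1(y_{z_i}=y_q)$ and $c_i=\min(K,i)/i$. Then*
$$s(z_r\mid q)=c_ra_r,\qquad s(z_i\mid q)=s(z_{i+1}\mid q)+c_i(a_i-a_{i+1})\quad(i<r),$$
*and all other training points have value zero for $q$.*

The base case is written in [1] with $K/r$, which equals $c_r$ when $r\ge K$. By Theorem 1, it suffices to find the neighbor pairs and their distances. We write $M_\tau$ for the number of these pairs.

## 3 Baseline: The Best Algorithm for a Given Dataset

An algorithm receives the labels and may evaluate $\mathsf d$ on any two points of $X$. We assume that it never repeats an evaluation.

**Definition 1** (Instance cost). *A $T$-algorithm is a randomized algorithm that, for every metric on $X$ and every labeling, outputs the exact values at radius $T$ with probability at least $2/3$. Its cost on $\mathsf d$ is its expected number of evaluations, maximized over labelings. Let $\mathrm{OPT}_T$ be the infimum of this cost over all $T$-algorithms, for the given $\mathsf d$, and put*
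$$C_T=\mathrm{OPT}_T+M_T .$$

The algorithm is chosen after the metric. The benchmark therefore covers every exact metric index, with the best parameters and the luckiest choices. It also covers algorithms that merely verify a guess of the answer.

The term $M_T$ is paid by any method that runs the recursion of Theorem 1. The second part of the next lemma shows that it is redundant for Gaussian weights and points in general position.

**Lemma 2.** *Run a $T$-algorithm on $\mathsf d$ with independent uniform labels in $\{-1,1\}$, and let $\pi_e$ be the probability that it evaluates the pair $e$.*

*(a) If a metric $\mathsf d'$ satisfies $\mathsf d'(q,z)\le T<\mathsf d(q,z)$ for some $(q,z)\in D_{\rm test}\times D$, then*
$$\sum_{e:\ \mathsf d'(e)\ne\mathsf d(e)}\pi_e\ \ge\ \frac1{12}.$$

*(b) If $w$ is strictly decreasing and all triangle inequalities among distinct points are strict, then $M_T\le12\,\mathrm{OPT}_T$.*

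## 4 Landmark-based Near Neighbor Search

A point $a\in X$ *separates* a pair $(q,z)\in D_{\rm test}\times D$ at radius $\tau$ if
$$|\mathsf d(a,q)-\mathsf d(a,z)|>\tau .$$
In that case $z$ is not a neighbor of $q$. A pair *survives* a landmark set $\Lambda\subseteq X$ if no point of $\Lambda$ separates it. The classical pivot method [6, 7] evaluates all distances from $\Lambda$ and then the distances of the surviving pairs. With the best landmarks, its cost is
$$B^*_\tau=\min_{\Lambda\subseteq X}\Big(N|\Lambda|+\#\{\text{pairs that survive }\Lambda\}\Big).$$

### 4.1 Optimized Landmark Selection

Good landmarks may be rare, and we cannot afford to try each candidate on the whole dataset. We therefore try all candidates on a sample of the pairs that still survive. Scoring landmarks on sampled pairs is a known heuristic [8]. Our analysis combines Occam's razor [9] with greedy coverage [10]. Below, $\gamma$ is a sufficiently large absolute constant.

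> **Algorithm 1: Landmark selection at radius $\tau$**
>
> Set $\Lambda=\emptyset$. For $L=1,2,4,\dots$, put $B=NL$ and $t=\lceil\gamma L\ln N\rceil$, and perform $\lceil\log_2 mn\rceil+1$ rounds of the following steps.
>
> 1. Draw $\lceil tmn/(32B)\rceil$ independent uniform pairs from $D_{\rm test}\times D$. Keep those that survive $\Lambda$.
> 2. If fewer than $t$ pairs are kept, return $\Lambda$.
> 3. Take the first $t$ kept pairs as the sample. Evaluate all distances from their endpoints to $X$.
> 4. Choose $2L$ points of $X$ greedily, each separating as many of the remaining sample pairs as possible. Add them to $\Lambda$ and evaluate their distances to $X$.

**Theorem 3.** *Let $\bar B=B^*_\tau+N$. With probability at least $1-N^{-2}$, Algorithm 1 returns $O((\bar B/N)\log N)$ landmarks with $O(\bar B)$ surviving pairs, using $O(\bar B\log^2N)$ evaluations and $O(\bar B\log^3N)$ time.*

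Time bounds count an evaluation or an arithmetic operation as one step.

## 5 Universal Data Shapley Value Computation for Threshold-based KNN

### 5.1 Algorithm Description

> **Algorithm 2: Exact valuation at radius $\tau$**
>
> 1. Obtain $\Lambda$ from Algorithm 1.
> 2. List the pairs that survive $\Lambda$ and evaluate their distances.
> 3. Sort the neighbors of each test point, apply Theorem 1, and average.

Every neighbor pair survives, so the output is always exact. Randomness affects only the cost.

The algorithm of [1] evaluates all distances from its landmarks and all pairs that survive them. By Theorem 3, Algorithm 2 therefore matches its number of evaluations on every dataset, within a factor $O(\log^2N)$. In particular, it needs $\tilde O(N^{3/2})$ evaluations in the balanced, perturbation-resilient case of [1]. It remains to compare $B^*_\tau$ with algorithms that do not use landmarks at all.

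### 5.2 Cut Certificates

For $(q,z)\in D_{\rm test}\times D$, define the *witness set*
$$W_T(q,z)=\{q,z\}\cup\{a\in X:\ |\mathsf d(a,q)-\mathsf d(a,z)|>T\}.$$

**Definition 2** (Cut certificate). *A $T$-certificate assigns a weight $x_{ab}\ge0$ to each unordered pair of distinct points of $X$, subject to the following condition. For every $(q,z)\in D_{\rm test}\times D$ and every $U\subseteq W_T(q,z)$ with $q\in U$ and $z\notin U$,*
$$\sum_{a\in U}\ \sum_{b\in W_T(q,z)\setminus U}x_{ab}\ \ge\ 1. \tag{1}$$
*Let $\kappa_T$ be the least total weight of a $T$-certificate.*

For weights in $\{0,1\}$, condition (1) says that the chosen pairs contain a path from $q$ to $z$ that visits only witnesses. Every algorithm must supply such paths, at least fractionally.

**Theorem 4.** *For every dataset, $N/2\le\kappa_T\le12\,C_T$.*

### 5.3 Theoretical Analysis

The central step turns a certificate into a landmark set.

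**Theorem 5.** *For every dataset, $B^*_\tau=O\big((N^4\kappa_{3\tau}\log N)^{1/3}\big)$.*

To see the idea, form the bipartite graph of surviving pairs that are not neighbor pairs. If it has many edges, it has many walks $q,z',q',z$ of length three. A point that separates $(q,z)$ at radius $3\tau$ separates one of the three steps at radius $\tau$. The point $q$ separates the first step and $z$ separates the last. Unless some witness separates many middle steps, a path of witnesses must switch from one role to the other. A small certificate has few pairs at which this can happen, so some point separates many edges.

Theorems 3, 4 and 5 together give our main result.

**Theorem 6** (Universality). *On every dataset, Algorithm 2 returns the exact data Shapley values at radius $\tau$. With probability at least $1-N^{-2}$, and also in expectation, its number of distance evaluations is*
$$O\big(N^{4/3}\,C_{3\tau}^{1/3}\,\log^{7/3}N\big).$$

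The bound on the expectation follows because no run makes more than $N^2$ evaluations. There is no assumption to verify. If Algorithm 2 needs $N^{2-o(1)}$ evaluations, then $C_{3\tau}=N^{2-o(1)}$, so no metric method can list the neighbor pairs at radius $3\tau$ with a polynomial saving.

Theorem 6 counts evaluations, as is customary in metric search [7]. Listing the survivors directly takes $O(mn(1+|\Lambda|))$ further operations, which can be more than quadratic. A reporting version of Indyk's $\ell_\infty$ search tree [11] removes this overhead, at the price of a larger benchmark radius.

**Theorem 7.** *For every $\rho\in(0,1]$ there are $\beta=O(\rho^{-1}\log\log N)$ and an algorithm that always returns the exact values at radius $\tau$. With probability at least $1-N^{-2}$, its total running time is $\tilde O(N^{4/3+\rho}\,C_{3\beta\tau}^{1/3})$.*

The argument also applies to KNN without a threshold. Let $r_k(q)$ be the distance from $q$ to its $k$-th nearest training point.

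**Corollary 8.** *Suppose that all nonzero distances lie in $[1,\Phi]$, and let $\varepsilon\in(0,1]$ and $k\le n$. Let $C$ be the benchmark of Definition 1 when each test point $q$ has its own radius $3(1+\varepsilon)r_k(q)$. The exact $k$ nearest training points of all test points can be found with $\tilde O\big((1+\varepsilon^{-1}\log\Phi)N^{4/3}C^{1/3}\big)$ expected evaluations.*

For $k=\max(K,\lceil1/\eta\rceil)$, these lists determine every unweighted KNN Shapley value ($w=1/K$, no threshold) to additive error $\eta$ [4, Theorem 2].

## 6 Lower Bounds

Both bounds below are unconditional and apply to all algorithms, whether or not they use landmarks.

### 6.1 Effect of the Radius

**Theorem 9.** *Let $0<T<3\tau$, let $m$ be sufficiently large, and let $n=2m$. For every $\tau$-algorithm there is a metric with $C_T=O(N^{3/2}\sqrt{\log N})$ on which the algorithm has cost $\Omega(N^2/\log N)$.*

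Three is therefore the exact factor at which a universal algorithm becomes possible. In particular, a comparison at equal radii is impossible.

### 6.2 Effect of the Benchmark Cost

**Theorem 10.** *Let $T\ge\tau$. Let $g$ be a positive integer, let $m\ge g^3$ be a multiple of $g^2$, and let $n=3m$. For every $\tau$-algorithm there is a metric with $C_T=O(N^2/g^3)$ on which the algorithm has cost $\Omega(N^2/g)$.*

Thus, when knowing the dataset saves a factor $g^3$, an algorithm without that knowledge can guarantee a factor of about $g$ and no more. For datasets with $C_{3\tau}=O(N)$, the optimal worst-case exponent is $5/3$.

## 7 Conclusion

We determined how well one algorithm can exploit unknown metric structure in exact threshold-based KNN valuation. Greedily chosen landmarks attain both the optimal radius factor and, up to logarithms, the optimal number of distance evaluations. Since they recover all neighbor pairs, the same bound on evaluations holds for any utility determined by these pairs, including threshold-based regression.

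The results have two limitations. The benchmark and the lower bounds concern algorithms that are correct for all metrics, so they do not cover methods that use Euclidean coordinates. Our bound on total time needs a radius factor of order $\log\log N$, and we do not know whether a constant suffices there.

## A Missing Proofs

### Proof of Lemma 2

For labels in $\{-1,1\}$ we have $\mathbb 1(y_z=y_q)=(1+y_qy_z)/2$. By Theorem 1, $s(z)$ is then a multilinear polynomial of degree at most two in the labels. Its coefficient on $y_qy_z$ is $c_i\,w(\mathsf d(q,z))/(2m)>0$ if $z$ is the $i$-th neighbor of $q$, and zero if $z$ is not a neighbor of $q$.

Suppose that this coefficient differs between $\mathsf d$ and $\mathsf d'$. Whatever the other labels are, the two values of $s(z)$ differ for at least one of the four choices of $(y_q,y_z)$. For such a labeling, run the algorithm on both metrics with the same random bits. Both runs are correct with probability at least $1/3$. In that event their outputs differ, so the run on $\mathsf d$ evaluates a pair on which the metrics differ. Over random labels this has probability at least $1/12$, which proves (a).

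For (b), take a neighbor pair $(q,z)$ and decrease its distance slightly. The result is still a metric. The weight strictly increases, and the rank $i$ does not increase, so $c_i$ does not decrease. The coefficient therefore changes, and $\pi_{qz}\ge1/12$. Summing over the neighbor pairs proves (b). ∎

### Proof of Theorem 3

Once $B\ge mn$, fewer than $t$ pairs are drawn and the algorithm returns. There are therefore $O(\log^2N)$ rounds.

Condition on the history before a round, and let $G$ be the current set of survivors. For large enough $\gamma$, each of the following statements fails with probability at most $N^{-10}$.

1. If $|G|\ge64B$, the round does not return.
2. If $|G|\le16B$, the round returns.
3. If the round does not return, then for every set of at most $2L$ points, the fractions of the sample and of $G$ that it separates differ by at most $1/16$.

The first two are Chernoff bounds, since the expected number of kept pairs is at least $2t$ in the first case and at most $t/2+1$ in the second. For the third, the sample consists of independent uniform elements of $G$, given that at least $t$ pairs are kept. Hoeffding's inequality and a union bound give failure probability at most $2(N+1)^{2L}e^{-t/128}$.

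With probability at least $1-N^{-2}$, all three statements hold in every round. Assume that they do.

Suppose $B\ge B^*_\tau$. An optimal set $\Lambda^*$ then has at most $L$ points and at most $B$ survivors. In a round that does not return we have $|G|>16B$. Hence $\Lambda^*$ separates at least $15/16$ of $G$ and at least $7/8$ of the sample.

Each greedy choice closes at least a $1/L$ fraction of any remaining gap to the coverage of $\Lambda^*$. The $2L$ choices thus separate at least a fraction $\frac78(1-e^{-2})>\frac34$ of the sample, and so more than half of $G$. After $\lceil\log_2mn\rceil$ such rounds, statement 2 forces a return.

The final value of $B$ is therefore at most $2\bar B$. By statement 1, fewer than $64B$ pairs survive. At all times $|\Lambda|=O(L\log N)$.

A round makes $O(N(t+L))=O(B\log N)$ evaluations. Step 1 tests $O(N\log N)$ pairs against $\Lambda$ in time $O(B\log^2N)$. Step 4 takes time $O(N(t+L))$ if we maintain, for each point, the number of remaining sample pairs it separates. Summing over the rounds and the geometrically increasing values of $B$ gives the stated bounds. ∎

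### Proof of Theorem 4

Taking $U=\{q\}$ or $U=W_T(q,z)\setminus\{z\}$ in (1) shows that every point has incident weight at least one. Hence $\kappa_T\ge N/2$.

For the upper bound, take any $T$-algorithm, with $\pi$ as in Lemma 2, and put
$$x_e=12\pi_e+\mathbb 1(e\text{ is a neighbor pair at radius }T).$$
The total weight is at most $M_T$ plus twelve times the cost of the algorithm, so it suffices to check (1).

If $\mathsf d(q,z)\le T$, the pair $qz$ itself supplies the required weight. Suppose that $\mathsf d(q,z)>T$. Write $W=W_T(q,z)$ and fix $U$ as in Definition 2.

Start with the complete graph on $X$, with edge lengths $\mathsf d$. Delete all edges between $U$ and $W\setminus U$, and then insert a new edge $qz$ of length $T$. The graph is connected, and its shortest-path metric $\mathsf d'$ has $\mathsf d'(q,z)\le T$.

We claim that $\mathsf d'(u,v)=\mathsf d(u,v)$ for every undeleted edge $uv$. Otherwise some simple path between $u$ and $v$ is shorter than $\mathsf d(u,v)$, and it must use the new edge. After exchanging $u$ and $v$ if necessary, it consists of a part from $u$ to $q$, the new edge, and a part from $z$ to $v$. Every point $a$ on the first part satisfies
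$$\mathsf d(u,a)+\mathsf d(a,q)+T+\mathsf d(z,v)\ <\ \mathsf d(u,v)\ \le\ \mathsf d(u,a)+\mathsf d(a,z)+\mathsf d(z,v).$$
Thus $\mathsf d(a,z)-\mathsf d(a,q)>T$, and $a\in W$. By symmetry, the second part also lies in $W$.

The two parts and the edge $uv$ now form a walk from $q$ to $z$ inside $W$ that uses only undeleted edges. Such a walk cannot leave $U$, which is a contradiction.

So $\mathsf d'$ differs from $\mathsf d$ only on pairs between $U$ and $W\setminus U$. Lemma 2(a) now gives (1). ∎

### Proof of Theorem 5

Let $x$ be a $3\tau$-certificate of total weight $\kappa=\kappa_{3\tau}$, and put $\ell=\lfloor\log_2n\rfloor+1$. The proof rests on the following inequality.

**Lemma 11.** *Let $G\subseteq D_{\rm test}\times D$ consist of pairs at distance greater than $\tau$. Suppose that each point of $X$ separates at most $\sigma$ pairs of $G$ at radius $\tau$. Then*
$$\frac{|G|^3}{8mn}\ \le\ \ell\,\big(mn\,\sigma+4\kappa\,\sigma^2\big).$$

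*Proof.* View $G$ as a bipartite graph, and let $G_a$ be the subgraph of pairs separated by $a$. Write $\Gamma(p)$ and $\Gamma_a(p)$ for the vertices adjacent to $p$ in $G$ and in $G_a$. Every pair of $G$ is separated by each of its endpoints, so $\Gamma_p(p)=\Gamma(p)$.

For any $(q,z)\in D_{\rm test}\times D$, define
$$P(q,z)=\{(q',z')\in G:\ z'\in\Gamma(q),\ q'\in\Gamma(z)\},$$
$$R(q,z)=\sum_{a\ne b}x_{ab}\,|\Gamma_a(q)|\,|\Gamma_b(z)|,$$
where the sum is over ordered pairs. The elements of $P(q,z)$ are the middle edges of the walks $q,z',q',z$. We will prove
$$|P(q,z)|\ \le\ \ell\,\big(\sigma+2R(q,z)\big). \tag{2}$$
Fix $(q,z)$ and abbreviate these quantities to $P$ and $R$.

*Step 1: a cover at each scale.* For each $i=0,\dots,\ell$, we find sets $Z_i\subseteq D$, $Q_i\subseteq D_{\rm test}$ and $F_i\subseteq G$ with
$$|Z_i|<2^i,\qquad |Q_i|\le R/2^i,\qquad |F_i|\le\sigma,$$
such that every $(q',z')\in P$ has $z'\in Z_i$, or $q'\in Q_i$, or $(q',z')\in F_i$.

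If $|\Gamma(q)|<2^i$, take $Z_i=\Gamma(q)$ and $Q_i=F_i=\emptyset$.

Otherwise, let $W=W_{3\tau}(q,z)$ and
$$U=\{a\in W\setminus\{z\}:\ |\Gamma_a(q)|\ge2^i\}.$$
This set contains $q$. Choose $b\in W\setminus U$ minimizing $|\Gamma_b(z)|$. Condition (1) gives $R\ge2^i|\Gamma_b(z)|$. There are two cases.

- If $b=z$, take $Q_i=\Gamma_z(z)=\Gamma(z)$ and $Z_i=F_i=\emptyset$.
- If $b\ne z$, take $Z_i=\Gamma_b(q)$, $Q_i=\Gamma_b(z)$ and $F_i=G_b$. Since $b\notin U$, we have $|Z_i|<2^i$. Since $b\in W\setminus\{q,z\}$, the function $\mathsf d(b,\cdot)$ changes by more than $3\tau$ from $q$ to $z$. It therefore changes by more than $\tau$ on some step of each walk $q,z',q',z$. This is the covering property.

*Step 2: combining the scales.* We have $Z_0=\emptyset$, and $Z_\ell=\Gamma(q)$ because $2^\ell>n$. Consider a pair $(q',z')\in P$ outside $F_0\cup\dots\cup F_{\ell-1}$. Let $i\ge1$ be the least index with $z'\in Z_i$. The cover at scale $i-1$ forces $q'\in Q_{i-1}$. Hence
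$$|P|\ \le\ \ell\sigma+\sum_{i=1}^{\ell}|Z_i|\,|Q_{i-1}|\ \le\ \ell\sigma+2\ell R,$$
which is (2).

*Step 3: counting walks.* Summing over all $(q,z)$ gives
$$\sum_{q,z}R(q,z)=\sum_{a\ne b}x_{ab}|G_a||G_b|\le2\kappa\sigma^2 .$$

For the other side of (2), let $G'$ consist of the edges whose test endpoint has degree at least $|G|/(2m)$ in $G$. Then $|G'|\ge|G|/2$. By the Cauchy–Schwarz inequality,
$$\sum_{q,z}|P(q,z)|=\sum_{(q',z')\in G}|\Gamma(q')|\,|\Gamma(z')|\ \ge\ \frac{|G|}{2m}\sum_{z'\in D}\deg_{G'}(z')^2\ \ge\ \frac{|G|^3}{8mn}.$$
Summing (2) now proves the lemma. ∎

We return to the theorem. Using $mn\le N^2/4$ and $\kappa\ge N/2$, Lemma 11 gives
$$|G|^3\le\ell N^4\kappa\,\Big(\frac\sigma N+8\Big(\frac\sigma N\Big)^2\Big).$$
Put $B_0=(9\ell N^4\kappa)^{1/3}$. If $|G|\ge B_0$, this inequality forces $\sigma\ge N$, and consequently
$$\sigma\ \ge\ N\,(|G|/B_0)^{3/2}. \tag{3}$$

Start with $\Lambda=\emptyset$, and let $G$ always denote the surviving pairs at distance greater than $\tau$. While $|G|\ge B_0$, add to $\Lambda$ a point that separates the most pairs of $G$.

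By (3), at most $2^{-j/2}B_0/N+1$ points are added while $2^jB_0\le|G|<2^{j+1}B_0$. There are $O(\log N)$ such ranges and $B_0/N\ge N^{2/3}$, so $|\Lambda|=O(B_0/N)$.

At the end, at most $B_0+M_\tau$ pairs survive. A neighbor pair has witness set $\{q,z\}$, and thus weight at least one. It follows that $M_\tau\le\min(\kappa,N^2)\le B_0$. Therefore $B^*_\tau=O(B_0)$. ∎

### Proof of Theorem 7

The next lemma adapts the construction of Indyk [11] to reporting all close pairs. Put $J=\lceil\log_{1+\rho}\log_2(2n)\rceil$ and $\beta=4J+4$.

**Lemma 12.** *Given $m$ test points and $n$ training points in $\ell_\infty^h$, one can list, without repetition, a set of test–training pairs that includes all pairs within distance $\tau$ and only pairs within distance $\beta\tau$. The time is $\tilde O((h+1)(m+n^{1+\rho}))$ plus the length of the list.*

*Proof.* We use a recursive procedure on a set $Q$ of test points and a set $Z$ of training points. It stops if either set is empty. Let $n_0$ be the size of $Z$ on entry, and let $\nu_i$ be a median of its $i$-th coordinates.

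Process the $2h$ functions $f(p)=\pm(p_i-\nu_i)$ one at a time. For the current $Q$ and $Z$, put
$$Z_j=\{z\in Z:f(z)>2j\tau\},\qquad\mu_j=|Z_j|/n_0\le1/2 .$$
Choose the least $j\ge0$ with $\mu_{j+1}\ge\mu_j^{1+\rho}$. Then $j\le J$. Indeed, if no index below $J$ qualifies, then $\mu_J\le2^{-(1+\rho)^J}\le1/(2n)$, so $\mu_J=0$ and $J$ qualifies.

Let $Q'=\{q\in Q:f(q)>(2j+1)\tau\}$. Recurse on $(Q',Z_j)$. Then remove $Q'$ from $Q$ and $Z_{j+1}$ from $Z$. After all functions have been processed, output the remaining $Q\times Z$.

Consider a current pair $(q,z)$ within distance $\tau$. If $q\in Q'$, then $z\in Z_j$. If $q\notin Q'$, then $z\notin Z_{j+1}$. So the pair is never lost. All points that remain at the end are within $(2J+2)\tau$ of $\nu$, so every output pair is within $\beta\tau$. Each test point follows one recursion path and produces output in at most one call.

A recursive call receives at most $n_0/2$ training points, so the depth is $O(\log N)$. The removed sets $Z_{j+1}$ are disjoint. Summing over the calls made by one parent therefore gives
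$$\sum|Z_j|^{1+\rho}\ \le\ n_0^{1+\rho}\sum\mu_{j+1}\ \le\ n_0^{1+\rho}.$$
Each level thus holds at most $n^{1+\rho}$ training points, counted with multiplicity, and at most $m$ test points. Each function is processed by sorting and scanning, which gives the time bound. ∎

Run Algorithm 1 at radius $\beta\tau$. By Theorems 3, 4 and 5, its guarantees hold with $\bar B=\tilde O(N^{4/3}C_{3\beta\tau}^{1/3})$.

Map each point $p$ to $(\mathsf d(a,p))_{a\in\Lambda}$ and apply Lemma 12. The map does not increase distances, so all neighbor pairs at radius $\tau$ are listed. Every listed pair survives $\Lambda$ at radius $\beta\tau$, so there are $O(\bar B)$ of them. Since $|\Lambda|=\tilde O(\bar B/N)$, the listing takes time $\tilde O(N^\rho\bar B)$. Evaluating the listed pairs and applying Theorem 1 takes time $\tilde O(\bar B)$. ∎

### Proof of Corollary 8

Put $T_q=3(1+\varepsilon)r_k(q)$. The proofs of Lemma 2(a) and Theorem 4 treat one pair at a time. They therefore give weights of total between $N/2$ and $12C$ that satisfy (1) on every $W_{T_q}(q,z)$.

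If $3\tau\le T_q$, then $W_{T_q}(q,z)\subseteq W_{3\tau}(q,z)$. Every cut of the larger set restricts to a cut of the smaller one, so (1) also holds on the larger set.

For $\tau=1,(1+\varepsilon),(1+\varepsilon)^2,\dots$, run steps 1 and 2 of Algorithm 2 on the set $Q$ of test points for which the previous radius gave fewer than $k$ neighbors. Initially $Q=D_{\rm test}$. Landmarks are still drawn from all of $X$.

Each $q\in Q$ has $3\tau\le T_q$. The proofs of Theorems 3 and 5 apply unchanged to the pairs in $Q\times D$, so each radius costs $\tilde O(N^{4/3}C^{1/3})$ expected evaluations. There are $O(1+\varepsilon^{-1}\log\Phi)$ radii. ∎

### Proof of Theorem 9

Measure distances in units of $\tau$, so that $\tau=1$ and $T<3$.

*Construction.* Call $m$ of the training points *helpers*. Call the other $m$ training points and the $m$ test points *main points*. Mark each helper–main pair independently with probability $\theta=\sqrt{3\ln m/m}$. The distances are as follows.

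| Pair | Distance |
|---|---|
| two main points | 3 |
| two helpers | 10 |
| helper and test point | 9 if marked, 11 otherwise |
| helper and main training point | 12 if marked, 10 otherwise |

Every distance involving a helper lies in $[9,12]$, and all others equal 3. Every marking therefore gives a metric.

Call a marking *good* if two conditions hold. First, each main pair $(q,z)\in D_{\rm test}\times D$ has a helper marked with both of its points. Second, each helper is marked with at most $2\theta m$ main points of each kind. For large $m$, the probability of a bad marking is at most
$$m^2(1-\theta^2)^m+2me^{-\theta m/3}\le2/m .$$

*The benchmark.* Fix a good marking. Consider its marked pairs and all distances from one main training point, which are $O(m^{3/2}\sqrt{\log m})$ pairs in total. In any metric that agrees on these pairs, each test point is at distance at least $12-9>T$ from every main training point, and at least $10-3>T$ from every helper. All values at radius $T$ are then zero.

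A $T$-algorithm can check these distances, output zeros if they match, and evaluate everything otherwise. Since $M_T=0$, we get $C_T=O(N^{3/2}\sqrt{\log N})$.

*The lower bound.* Fix a $\tau$-algorithm and give it random labels. For a main pair $(q,z)$, let $H_{qz}$ be the set of helpers marked with both points. Unmark $hq$ for every $h\in H_{qz}$. The distances from any third point to $q$ and to $z$ now differ by at most 1. Setting the distance of $qz$ to 1 therefore leaves a metric, and Lemma 2(a) gives
$$\pi_{qz}+\sum_{h\in H_{qz}}\pi_{hq}\ge\frac1{12}.$$

Let $V$ be the number of evaluations, and let $V'$ be the number that hit a marked pair. Summing over the $m^2$ main pairs shows that, for a good marking,
$$m^2/12\le\mathbb E[V\mid\mathsf d]+2\theta m\,\mathbb E[V'\mid\mathsf d].$$

Now let the marking be random. Given the past, a newly evaluated pair is marked with probability at most $\theta$. Hence $\mathbb EV'\le\theta\,\mathbb EV$, and
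$$(1-2/m)\,m^2/12\ \le\ (1+2\theta^2m)\,\mathbb EV=(1+6\ln m)\,\mathbb EV .$$
Bad markings contribute at most $(2/m)N^2=O(m)$ to $\mathbb EV$. Some good marking therefore has $\mathbb E[V\mid\mathsf d]=\Omega(m^2/\log m)$. ∎

### Proof of Theorem 10

Measure distances in units of $T$, so that $\tau\le T=1$.

*Construction.* There are $m$ test points and $m$ main training points, together called main points. The other training points form two disjoint *pools* of $m$ helpers each.

Divide the main points into $g$ *blocks*, each with $m/g$ points of each kind. Divide each block into *groups* of $g$ points of the same kind. Every test group chooses a helper from the first pool, and every training group chooses one from the second. The choices are uniform and independent. Write $h(p)$ for the helper of the group containing $p$.

| Pair | Distance |
|---|---|
| two main points | 2 within a block, 10 otherwise |
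| helper $h$ and main point $p$ | 18 if $h=h(p)$, 20 otherwise |
| two helpers | 38 |

This is a metric. The main points form an ultrametric, and the helpers are equidistant. The distances from a helper to two main points differ by at most 2 and sum to at least 36. The distances from a main point to two helpers differ by at most 2 and sum to at least 38. The same checks apply if some main points have no helper.

*The benchmark.* Choose a main training point $o_i$ in each block $i$, and consider the following distances:

- from each $o_i$ to its block and to every other $o_j$;
- from $o_1$ to all points;
- from each main point $p$ to $h(p)$;
- between the helpers of each test group and each training group in the same block.

Their number is $O(m+g^2+g(m/g^2)^2)=O(m^2/g^3)$.

They force every test–training distance to exceed $T$. The lower bound is $38-18-18$ within a block, $10-2-2$ across blocks, and $18-10$ for a helper. As in the previous proof, $M_T=0$ and $C_T=O(N^2/g^3)$.

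*The lower bound.* Fix a $\tau$-algorithm and give it random labels. Take a test point $q$ and a training point $z$ in the same block. Raise $\mathsf d(q,h(q))$ and $\mathsf d(z,h(z))$ to 20. Now $q$ and $z$ are equidistant from every third point, so we can lower their distance to $\tau$ and keep a metric. Lemma 2(a) gives
$$\pi_{qz}+\pi_{q\,h(q)}+\pi_{z\,h(z)}\ge\frac1{12}.$$

Call a group *found* if the algorithm evaluates $\mathsf d(p,h(p))$ for one of its points $p$. Let $F$ be the number of found groups and $V$ the number of evaluations. There are $m^2/g$ pairs $(q,z)$ as above. Each main point lies in $m/g$ of them, and each group has $g$ points. Summing, and averaging over the choice of helpers, we obtain
$$\frac{m^2}{12g}\le\mathbb EV+m\,\mathbb EF. \tag{4}$$

Fix one group. Condition on the labels, the random bits and the helpers of all other groups. Consider the run in which every evaluation between this group and its pool returns 20, and suppose that it tries $j\le m$ distinct helpers in this way.

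The real run agrees with this run until it tries the true helper. The group is thus found with probability $j/m$. The expected number of evaluations between the group and its pool is at least
$$\sum_{i=1}^{j}\Big(1-\frac{i-1}m\Big)\ge\frac j2 .$$

Different groups account for disjoint sets of evaluations, so $\mathbb EF\le2\,\mathbb EV/m$. By (4), $\mathbb EV\ge m^2/(36g)$. Some choice of helpers attains this bound. ∎

## B Expanded Related Work

### B.1 KNN Shapley Values

The recursion of Jia et al. [4] has been followed by algorithms for threshold utilities [14], weighted voting [15], weighted regression [16] and Banzhaf values [17]. These works reduce the cost of solving the game for one test point. Yang et al. [18] use locality to reduce the number of model retrainings. Zhang et al. [1] address the cost of finding the relevant pairs across a large test set, which is the problem studied here.

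### B.2 Metric Search and Landmarks

Landmarks are usually called pivots in metric indexing [6, 7, 8]. Hetland [5] identifies the optimal cost of one query, given all distances within the database, with a domination number. Krauthgamer and Lee [19] relate fast approximate search with a distance oracle to doubling dimension. Pestov [20] proves lower bounds for pivot tables and metric trees under concentration of measure. We know of no earlier comparison of landmarks with all metric algorithms on each dataset when index construction is also charged.

Bounds implied by a partial table of distances go back to Shasha and Wang [12]. Kannan, Mathieu and Zhou [13] verify non-edges of a graph by asking whether an added edge would shorten a known distance. The proof of Theorem 4 uses the same shortcut idea. The cut formulation and its conversion into landmarks in Lemma 11 are the new steps.

### B.3 Perturbation Resilience and Instance Optimality

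Perturbation resilience [21] goes beyond the worst case by restricting the input. Instance optimality [22] instead compares an algorithm with its best competitor on every input. Our quantity $\mathrm{OPT}_T$ is a form of randomized certificate complexity [23, 24], and the coupling in Lemma 2 is standard there. General polynomial relations between certificate and query complexity do not help in our setting, because the benchmark is at least linear in $N$ and the trivial algorithm is only quadratic.
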